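# A Short Proof of the Postulate and Complexity Theorems for Set-Containment Based Revision in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

---

We consider the set-containment based revision operator $*$ that Delgrande, Schaub, Tompits, and Woltran define on propositional generalised logic programs over a finite alphabet. We give short, self-contained proofs of their two central results on it. First, $*$ satisfies the revision postulates $(RA1)$–$(RA5)$. Second, it is $\Pi_2^P$-complete to decide whether every SE model of $P*Q$ is an SE model of a program $R$, even if $P$ is a set of facts, $Q$ is positive or normal, and $R$ is one fact.

The starting point is that the SE models of $P*Q$ form the union of two independently minimised sets. This gives the postulates, and it turns entailment into a $\forall\exists$ condition that is unaffected by unused atoms. For the lower bound, we show that revising the set of all atomic facts simply selects the maximal classical models of the new program. Hence one set of classical clauses handles both positive and normal programs, and their SE models need not be computed.

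---

## 1. INTRODUCTION

In *answer set programming*, knowledge is expressed by nonmonotonic rules. This makes it hard to say how a program should be revised when new rules conflict with it. Delgrande et al. [2009] answer the question by means of *SE models* [Turner 2003]: the revision $P*Q$ keeps those SE models of $Q$ that are closest to the SE models of $P$.

Their principal operator measures closeness by set containment, in the manner of Satoh [1988]. Two results support it. It satisfies five of the six usual revision postulates (their Theorem 2), and its entailment problem is $\Pi_2^P$-complete, as in classical logic (their Theorem 7). The latter has by far the longer proof, and we regard it as the main theorem. In this paper we prove both results at full strength. The results are theirs; our contribution is a simpler argument, which differs from the original in three respects.

(1) The definition of $*$ nests a minimisation over SE models inside a minimisation over classical models. We show that the two can be separated, so that one argument serves for both.

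(2) The original upper bound uses three lemmas to remove, one at a time, the atoms that do not occur in the input. It then gives an oracle algorithm that guesses five interpretations. We instead express entailment as "every offending pair of models can be improved". This is already in $\forall\exists$ form, and a single inequality removes all unused atoms at once.

(3) The original lower bound duplicates every variable of a quantified Boolean formula, lists the SE models of the resulting normal program, and then modifies the program for the positive case. We show beforehand that only classical models matter. What remains is a set of clauses whose models can be read off, with no copies of the existential variables.

Section 2 gives the definitions and reviews earlier work. Section 3 states the results, and Section 4 is a brief discussion. Complete proofs are given in the appendix. They use no result of Delgrande et al. and no known hardness result for revision or minimal-model reasoning.

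## 2. BACKGROUND AND FORMAL PRELIMINARIES

### 2.1 Answer Set Programming

2.1.1 *Syntax and Semantics.* Let $\mathcal A$ be a finite alphabet of atoms. A (*generalised logic*) *program* is a finite set of rules
$$H^+;\,{\sim}H^- \leftarrow B^+,\,{\sim}B^- \qquad (H^+,H^-,B^+,B^-\subseteq\mathcal A).$$
The head is a disjunction, the body is a conjunction, and $\sim$ is default negation. A rule is *positive* if $\sim$ does not occur in it, and it is a *constraint* if its head is empty, written $\bot$. All *facts* that we construct have the form $a\leftarrow$ for an atom $a$. A *normal* rule may be understood either as one with exactly one head literal, or as one whose head is a single atom or empty. Our lower bound holds under both conventions.

An *interpretation* is a subset of $\mathcal A$. The set $Mod(P)$ of *classical models* of $P$ is obtained by reading rules as implications and $\sim$ as classical negation. Throughout, $\subset$ denotes proper inclusion.

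2.1.2 *SE Models.* The *reduct* $P^Y$ contains $H^+\leftarrow B^+$ for each rule of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. It belongs to the set $SE(P)$ of *SE models* of $P$ if $Y\in Mod(P)$ and $X\in Mod(P^Y)$. Directly from the definition,
$$(X,Y)\in SE(P)\ \Longrightarrow\ Y\in Mod(P)\ \Longleftrightarrow\ (Y,Y)\in SE(P). \tag{1}$$

A program is *satisfiable* if it has an SE model. We write $P\models_s Q$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_s Q$ for $SE(P)=SE(Q)$. In examples, $pq$ abbreviates $\{p,q\}$.

### 2.2 Belief Change in Logic Programming

2.2.1 *Expansion and Revision.* The notions in this subsection are those of Delgrande et al. [2009]. The *expansion* $P+Q$ is a program with $SE(P+Q)=SE(P)\cap SE(Q)$. By (1), also $Mod(P+Q)=Mod(P)\cap Mod(Q)$.

Let $\ominus$ denote symmetric difference, taken componentwise on SE interpretations. Differences are compared by a partial order $\preceq$ with strict part $\prec$. On sets, $\preceq$ is inclusion. On pairs of sets,
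$$(C_1,C_2)\preceq(D_1,D_2)\quad\text{iff}\quad C_2\subset D_2,\ \text{ or }\ C_2=D_2\text{ and }C_1\subseteq D_1 .$$

DEFINITION 1. *Let $E$ and $F$ both be sets of interpretations, or both be sets of SE interpretations. A pair $(A',B')$ is* closer *than $(A,B)$ if $A'\ominus B'\prec A\ominus B$. A pair in $E\times F$ is* closest *if $E\times F$ contains no closer pair. The set $\sigma(E,F)$ consists of the first members of the closest pairs in $E\times F$.*

DEFINITION 2. *The* revision *$P*Q$ is a program with the following SE models. If $P$ is unsatisfiable, they are those of $Q$. Otherwise, they are the SE interpretations $(X,Y)$ such that*
$$Y\in\sigma(Mod(Q),Mod(P)),\quad\text{and if }X\subset Y\text{ then }(X,Y)\in\sigma(SE(Q),SE(P)).$$

Such a program exists, since any set of SE interpretations that contains $(Y,Y)$ whenever it contains $(X,Y)$ is the set of SE models of a program [Cabalar and Ferraris 2007]. Our arguments refer only to the set $SE(P*Q)$.

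The postulates, adapted from Katsuno and Mendelzon [1991], are as follows.

$(RA1)$. $P*Q\models_s Q$.

$(RA2)$. $P*Q\equiv_s P+Q$ whenever $P+Q$ is satisfiable.

$(RA3)$. $P*Q$ is satisfiable whenever $Q$ is.

$(RA4)$. $P_1*Q_1\equiv_s P_2*Q_2$ whenever $P_1\equiv_s P_2$ and $Q_1\equiv_s Q_2$.

$(RA5)$. $(P*Q)+R\models_s P*(Q+R)$.

$(RA6)$. $P*(Q+R)\models_s(P*Q)+R$ whenever $(P*Q)+R$ is satisfiable.

2.2.2 *Earlier Work.* Revision by SE models was introduced by Delgrande et al. [2008], extended in the 2009 paper, and later published in journal form [Delgrande et al. 2013]. The definitions, theorem numbers, and comparisons of proofs given here all refer to the 2009 text.

Schwind and Inoue [2016] characterise the operators that satisfy all six postulates, by a classical component together with an independent SE component. Lemma 1 below has a similar flavour, but their characterisation does not cover $*$, which violates $(RA6)$. Slota and Leite [2014] prove $\Pi_2^P$-completeness for an *update* operator on SE models by transferring a classical reduction.

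In classical logic, Eiter and Gottlob [1992] proved that entailment from Satoh's revision is $\Pi_2^P$-complete, and Eiter and Gottlob [1993] proved the same for inference from minimal models. The clause set used below is a variant of the latter construction, with maximal models in place of minimal ones. It is also a pruned form of the reduction of Delgrande et al. [2009], from whom we take the choice of $P$ and $R$. The comparison of $(X,Y)$ with $(Y,Y)$ in Lemma 3 likewise occurs in their proof, for their particular program.

### 2.3 Complexity

A problem is in $\Pi_2^P$ iff its positive instances $x$ are defined by a condition $\forall y\,\exists z\,\theta(x,y,z)$, where $y,z$ have polynomial length and $\theta$ is decidable in polynomial time. It is $\Pi_2^P$-complete to decide the truth of a formula $\forall U\exists W\varphi$, where $U,W$ are disjoint sets of atoms and $\varphi$ is in conjunctive normal form over $U\cup W$ [Stockmeyer 1976; Wrathall 1976]. These are the only facts from complexity theory that we use.

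## 3. REVISING LOGIC PROGRAMS

### 3.1 Set-Containment Based Revision

We begin by separating the two minimisations in Definition 2.

LEMMA 1. *If $P$ is satisfiable, then*
$$SE(P*Q)=\{(Y,Y)\mid Y\in\sigma(Mod(Q),Mod(P))\}\ \cup\ \sigma(SE(Q),SE(P)). \tag{2}$$

Both terms are needed, as an example of Delgrande et al. shows. For $P=\{\bot\leftarrow p\}$ and $Q=\{p\leftarrow{\sim}p\}$ over $\{p\}$, the first term is $\{(p,p)\}$ and the second is $\{(\emptyset,p)\}$.

By (2), the postulates reduce to familiar properties of minimal elements.

THEOREM 1 [Delgrande et al. 2009, Theorem 2]. *Postulates $(RA1)$–$(RA5)$ hold for $*$.*

### 3.2 Complexity of Revision

Fix programs $P,Q,R$, and let $M$ stand for either $Mod$ or $SE$. Call a pair $(A,B)\in M(Q)\times M(P)$ *offending* if $A\notin M(R)$.

LEMMA 2. *$P*Q\models_s R$ iff both of the following hold:*

(i) *$P$ is satisfiable or $Q\models_s R$.*

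(ii) *For each $M\in\{Mod,SE\}$ and each offending pair in $M(Q)\times M(P)$, there is a closer pair in $M(Q)\times M(P)$.*

*Moreover, each condition holds over $\mathcal A$ iff it holds over the set $V$ of atoms occurring in $P$, $Q$, or $R$.*

This yields the upper bound. For the lower bound we use a case in which revision is entirely classical.

LEMMA 3. *Let the alphabet be $V$, and let $P_V=\{v\leftarrow\ \mid v\in V\}$. For every program $Q$ over $V$,*
$$SE(P_V*Q)=\{(Y,Y)\mid Y\text{ is a $\subseteq$-maximal element of }Mod(Q)\}.$$

Thus, in revising $P_V$, we may replace $Q$ by any classically equivalent program. This is why the syntactic restrictions on $Q$ in the main theorem need no separate analysis.

THEOREM 2 [Delgrande et al. 2009, Theorem 7]. *Given generalised logic programs $P,Q,R$, it is $\Pi_2^P$-complete to decide whether $P*Q\models_s R$. The problem remains $\Pi_2^P$-hard when $P$ is a set of facts, $R$ is one fact, and $Q$ is positive. The same holds with $Q$ normal instead of positive.*

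### 3.3 Remarks

Delgrande et al. [2009, Definition 11] also define a cardinality-based operator $*_c$. It results from Definitions 1 and 2 by comparing sets by size, and pairs of sets first by the size of the second component and then by that of the first.

Our proofs of Lemma 1 and Theorem 1 use only three properties of $\prec$. It is a strict partial order; the empty difference lies below every other; and a strictly smaller second component gives a strictly smaller pair. The comparison by size has all three, so $*_c$ also satisfies $(RA1)$–$(RA5)$.

Theorem 5 of the 2009 text asserts $(RA6)$ for $*_c$ as well, but this fails for the definition given there. Over $\{p,q\}$, let
$$P=\{\bot\leftarrow p,\ \ \bot\leftarrow q\},\qquad Q=\{\bot\leftarrow{\sim}p,\ \ \bot\leftarrow{\sim}q\},\qquad R=\{p\leftarrow\}.$$
Then $SE(P)=\{(\emptyset,\emptyset)\}$, $SE(Q)=\{(X,pq)\mid X\subseteq pq\}$, and $SE(Q+R)=\{(p,pq),(pq,pq)\}$. Hence $SE(P*_cQ)=\{(\emptyset,pq),(pq,pq)\}$, and
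$$SE((P*_cQ)+R)=\{(pq,pq)\},\qquad SE(P*_c(Q+R))=\{(p,pq),(pq,pq)\}.$$
The cardinality-based operator that Schwind and Inoue [2016, Definition 10] restate from the journal version is a different one, and this example does not apply to it.

## 4. DISCUSSION

We have reproved the postulate theorem and the complexity theorem for set-containment based revision. The order on pairs of sets enters the argument in three small steps. The priority of the second component gives the decomposition (2). The fact that deleting atoms never increases a difference gives independence of the alphabet. The tie-break on the first component reduces revision of $P_V$ to classical maximality. The remaining steps are elementary reasoning about minimal elements and clauses. We have not treated the merging operators or the encodings of Delgrande et al. [2009].

## A. APPENDIX

### A.1 Proof of Lemma 1

By Definition 2, $SE(P*Q)$ is contained in the right-hand side of (2) and contains its first term. It remains to show that $(X,Y)\in\sigma(SE(Q),SE(P))$ implies $Y\in\sigma(Mod(Q),Mod(P))$.

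Let $((X,Y),(T,Z))$ be closest in $SE(Q)\times SE(P)$. Then $(Y,Z)\in Mod(Q)\times Mod(P)$. If this set contained a closer pair $(Y',Z')$, then $((Y',Y'),(Z',Z'))$ would lie in $SE(Q)\times SE(P)$ by (1), and it would be closer than $((X,Y),(T,Z))$. So $(Y,Z)$ is closest. □

### A.2 Proof of Theorem 1

By (1), Definition 2 depends only on $SE(P)$ and $SE(Q)$, which gives $(RA4)$. If $P$ is unsatisfiable, then $P*Q\equiv_s Q$ for every $Q$, so $(RA1)$, $(RA3)$, and $(RA5)$ hold, and $(RA2)$ is vacuous.

Let $P$ be satisfiable. For sets $E,F,G$ of interpretations of the same kind, we have:

(a) $\sigma(E,F)\subseteq E$.

(b) If $E\cap F\neq\emptyset$, then $\sigma(E,F)=E\cap F$. Indeed, the empty difference lies below every other and is attained exactly by the pairs $(A,A)$.

(c) If $E,F\neq\emptyset$, then $\sigma(E,F)\neq\emptyset$, by finiteness.

(d) $\sigma(E,F)\cap G\subseteq\sigma(E\cap G,F)$, since a closest pair stays closest when other pairs are removed.

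Apply each of these to both terms of (2), using (1) for the first term. Then (a) gives $(RA1)$, (c) gives $(RA3)$, and (d), with $G=Mod(R)$ and $G=SE(R)$ respectively, gives $(RA5)$. If $P+Q$ is satisfiable, then (b) turns the right-hand side of (2) into $\{(Y,Y)\mid Y\in Mod(P+Q)\}\cup SE(P+Q)$. This is $SE(P+Q)$, giving $(RA2)$. □

### A.3 Proof of Lemma 2

If $P$ is unsatisfiable, then (ii) is vacuous, and (i) is equivalent to $P*Q\models_s R$ by Definition 2. If $P$ is satisfiable, then (i) is true, and (ii) says that $\sigma(M(Q),M(P))\subseteq M(R)$ for both choices of $M$. By (1) and (2), this is equivalent to $P*Q\models_s R$.

For a classical or SE interpretation $A$, let $A_V$ result from deleting all atoms outside $V$. Rules and reducts depend only on the atoms in $V$. So, for each of $P,Q,R$, we have that $A$ is a model iff $A_V$ is. This settles the claim for (i). Deleting atoms can only shrink each component of a difference, so
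$$A_V\ominus B_V\ \preceq\ A\ominus B. \tag{3}$$

Suppose (ii) holds over $V$, and let $(A,B)$ be offending over $\mathcal A$. Then $(A_V,B_V)$ is offending, so some pair is closer than it. By (3), that pair is also closer than $(A,B)$.

Suppose (ii) holds over $\mathcal A$, and let $(A,B)$ be offending over $V$. Some pair $(A',B')$ over $\mathcal A$ is closer than $(A,B)$. By (3), so is $(A'_V,B'_V)$. □

### A.4 Proof of Lemma 3

We have $Mod(P_V)=\{V\}$ and $SE(P_V)=\{(V,V)\}$. Since $Y\ominus V=V\setminus Y$, the set $\sigma(Mod(Q),\{V\})$ consists of the maximal classical models of $Q$.

If $(X,Y)\in SE(Q)$ and $X\subset Y$, then $(Y,Y)\in SE(Q)$ and $(V\setminus Y,V\setminus Y)\prec(V\setminus X,V\setminus Y)$. Hence $(X,Y)\notin\sigma(SE(Q),SE(P_V))$. The claim now follows from Definition 2. □

### A.5 Proof of Theorem 2

*Membership.* By Lemma 2, it suffices to test (i) and (ii) over the atoms occurring in the input. There, interpretations have polynomial size, and both model checking and the comparison of differences take polynomial time. For each $M$, condition (ii) is a $\forall\exists$ condition as it stands. So is (i), which reads
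$$\forall A\,\exists B\ \big(B\in SE(P)\ \text{ or }\ A\notin SE(Q)\ \text{ or }\ A\in SE(R)\big).$$
A conjunction of three $\forall\exists$ conditions is again one, so the problem is in $\Pi_2^P$.

*Hardness.* Let $\Phi=\forall U\exists W\varphi$, with $\varphi$ in conjunctive normal form. Take a new atom $g$ and a new atom $u'$ for each $u\in U$, and let $V$ consist of these atoms and $U\cup W$. Let $\Gamma$ consist of the clauses
$$u\vee u',\ \ \neg u\vee\neg u'\quad(u\in U),\qquad \neg w\vee g\quad(w\in W),\qquad \neg g\vee c\quad(c\text{ a clause of }\varphi).$$
For $I\subseteq U$, put $\hat I=I\cup\{u'\mid u\in U\setminus I\}$. The models of $\Gamma$ over $V$ are

—the sets $\hat I$ with $I\subseteq U$, and

—the sets $\hat I\cup J\cup\{g\}$ with $I\subseteq U$, $J\subseteq W$, and $I\cup J\models\varphi$.

The sets $\hat I$ are pairwise incomparable. So $\hat I$ is non-maximal iff $I\cup J\models\varphi$ for some $J\subseteq W$. Thus $\Phi$ is true iff every maximal model of $\Gamma$ contains $g$.

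Let $Q$ be any program over $V$ with the same classical models as $\Gamma$. By Lemma 2 we may take $V$ as the alphabet, and Lemma 3 gives
$$\Phi\text{ is true}\quad\text{iff}\quad P_V*Q\models_s\{g\leftarrow\}.$$

Finally, a clause $a_1\vee\dots\vee a_k\vee\neg b_1\vee\dots\vee\neg b_l$ has the same classical models as each of the rules
$$a_1;\dots;a_k\leftarrow b_1,\dots,b_l\qquad\text{and}\qquad\bot\leftarrow b_1,\dots,b_l,{\sim}a_1,\dots,{\sim}a_k.$$
The first form gives a positive $Q$, and the second gives a normal $Q$ if empty heads are allowed. If exactly one head literal is required, remove one body literal from the second form and use its complement as the head. This is possible because no clause of $\Gamma$ is empty. In each case the reduction takes polynomial time. □
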